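# The Price of a Closed Form: Optimal Robustness of Centroids within and above Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman clustering and its tempered generalisation compute each center from a fixed list of averages. We determine how robust such a center can be, over all statistics and all formulas. In dimension $d$, with $m$ averages and a fraction $\varepsilon$ of outliers, the answer is governed by one number, $\kappa=1+\sqrt d/\log m$. Once $m$ exceeds a fixed polynomial in $d$, the optimal bias is $\Theta(\varepsilon\kappa)$ for products of any regular family, which includes exponential families and tempered co-densities at every temperature. It is $\Theta(\varepsilon\kappa+\sqrt{\varepsilon\kappa})$ for clusters of bounded covariance, and $\Theta(\min\{1,\varepsilon\kappa^2\})$ in total variation for discrete product distributions. Dimension-free robustness thus takes $\exp(\Theta(\sqrt d))$ statistics in all three models. The lower bounds allow exact averages of unbounded, discontinuous functions. We also show that a tempered centroid is within a logarithmic factor of the best closed form of polynomial size, and that every translation equivariant closed form has breakdown point zero.

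## 1 Introduction

Much of the appeal of $k$-means lies in its centroid step, which only adds up the points of a cluster. The same holds for every Bregman divergence, and so for clustering with exponential families (Banerjee et al., 2005). The drawback is that a single outlier can move an average anywhere.

Amid, Nock and Warmuth (2022) trace this weakness to the axioms of exponential families. They introduce *tempered exponential measures* (TEMs), whose population minimizers can have bounded influence while remaining simple functions of $d+1$ averages. Their work raises the question of how far this programme can go. Could another family, another divergence or a longer list of statistics give a closed-form center as robust as the best estimators?

Bounded influence does not settle the matter, since the bound may grow with the dimension. We use the maximal bias under a fraction $\varepsilon$ of outliers (Huber, 1964).

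**We determine the smallest bias of a closed form, up to constant factors.** With $m$ averages and $\kappa=1+\sqrt d/\log m$, Theorem 2 gives the following rates.

| Law of the cluster | Any estimator | Closed form of size $m$ |
|---|---|---|
| Product of a regular family, such as an exponential or tempered one | $\varepsilon$ | $\varepsilon\kappa$ |
| Covariance at most $I$ | $\sqrt\varepsilon$ | $\varepsilon\kappa+\sqrt{\varepsilon\kappa}$ |
| Any product on a finite alphabet, in total variation | $\varepsilon$ | $\min\{1,\varepsilon\kappa^2\}$ |

In high dimension, the obstacle is therefore the closed form itself. A product exponential family has a sufficient statistic of dimension $d$. A statistic that still yields the optimal bias after contamination needs dimension $\exp(\Theta(\sqrt d))$, and tempering does not change this.

Proofs are collected in the Appendix.

## 2 Problem and related work

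A *model* $\mathcal M$ is a set of laws for the inliers of a cluster. Each $P\in\mathcal M$ has a target $\vartheta(P)$ in a metric space, for example its mean. The *bias* of a functional $T$ is

$$\sup_{P\in\mathcal M}\ \sup_Q\ \operatorname{dist}\big(T((1-\varepsilon)P+\varepsilon Q),\ \vartheta(P)\big).\tag{1}$$

We let $Q$ range over finitely supported laws, which avoids questions of integrability. Our upper bounds use bounded statistics and hold for every $Q$.

When $T$ is unrestricted, the optimal bias is a modulus of continuity in total variation (Donoho and Liu, 1988; Chen et al., 2018). Efficient estimators with little or no dependence on the dimension were found by Diakonikolas et al. (2016) and Lai et al. (2016). See Diakonikolas et al. (2023) for Gaussian error $O(\varepsilon)$ in almost linear time. These estimators choose new statistics after looking at earlier ones. Particular estimators, such as the geometric median, are known to lose a factor $\sqrt d$ (Lai et al., 2016).

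Total and conformal Bregman divergences give robust centroids with explicit formulas (Vemuri et al., 2011; Nock et al., 2016). Gayen and Kumar (2023) extend the Pitman–Koopman–Darmois theorem to robust likelihoods and power-law families. Fixed lists of averages also underlie compressive learning (Gribonval et al., 2021), and robust federated learning uses repeated calls to a secure averaging primitive (Pillutla et al., 2022). To our knowledge, the best bias attainable from $m$ averages had not been determined.

The closest lower bound in learning theory is that of Dagan and Feldman (2020). They use moment matching to show that non-adaptive statistical queries, answered with a tolerance, cannot efficiently learn large-margin halfspaces. Moment matching for robust estimation appears in Diakonikolas et al. (2017).

We also owe several ideas to other fields. The principle that $m$ bounded functions behave like polynomials of degree $\log m$ underlies Pisier's (1980) bound on $K$-convexity, which Bourgain (1984) showed to be sharp. It also underlies the communication lower bounds of Razborov (2003) and Sherstov (2011), and our lower bounds on the Boolean cube are close relatives of these results. To reach general families we add a deformation along great circles of root densities, compensated by decoy coordinates. Our constructions pass from factorisation norms to rank by random projection (Lee and Shraibman, 2009). For discrete products we borrow the complex-phase Grover operator of Kothari and O'Donnell (2023), used here as a formula.

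## 3 Closed forms and regular families

**Definition 1.** A *closed form of size $m$* is a functional $T(P)=g(\mathbb E_P\Phi)$. Here $\Phi$ is a measurable map into $\mathbb R^m$, integrable under the members of the model, and $g$ is an arbitrary function. We write $\beta_m$ for the infimum of (1) over closed forms of size $m$.

No continuity or computability is required. In particular, if a loss has the form

$$\ell(x,c)=\ell_0(x)+b_0(c)+\sum_{j=1}^m\Phi_j(x)b_j(c),$$

then its population minimizer is a closed form of size $m$.

This covers the divergence of Amid et al. (2022). For a tempered cumulant $G_t$, it is

$$B_{G_t}(x\|c)=\frac{G_t(x)-G_t(c)-(x-c)^\top\nabla G_t(c)}{D(x)},\qquad D=1+(1-t)G_t.$$

Its left minimizer depends only on the averages of $\nabla G_t(x)$ and $G_t(x)-x^\top\nabla G_t(x)$. Its right minimizer is the weighted Bregman centroid

$$T_{\mathrm r}(P)=\frac{\mathbb E_P[x/D(x)]}{\mathbb E_P[1/D(x)]}.\tag{2}$$

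(The denominator is needed, although it is absent from their displayed formula.) Both have size $d+1$.

We next describe the one-dimensional families from which we build clusters.

**Definition 2.** Densities $(p_\theta)_{\theta\in\Theta}$, with $\Theta$ a nondegenerate compact interval, form a *regular family* if there are constants $c,C>0$ with the following properties.

- **(R1)** There is a statistic $z$ with $|z|\le1$ such that, for all $\theta,\theta'\in\Theta$,
$$\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2\le C|\theta-\theta'|,\qquad|\mathbb E_\theta z-\mathbb E_{\theta'}z|\ge c|\theta-\theta'|.$$
- **(R2)** There are an interior point $\theta_0$ and two members $q_1,q_2$ of the family with $\int\min(p_{\theta_0},q_1,q_2)>0$ such that, pointwise for $\theta,\theta'$ near $\theta_0$,
$$p_\theta\le C(q_1+q_2),\qquad|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|\le C|\theta-\theta'|\sqrt{q_1+q_2}.$$

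Let $\exp_t(y)=[1+(1-t)y]_+^{1/(1-t)}$, with $\exp_1=\exp$. The co-densities of a TEM with scalar statistic $\phi$ and base measure $\xi$ are

$$p_\theta=\exp_t(\theta\phi)^{2-t}/Z(\theta),\qquad Z(\theta)=\int\exp_t(\theta\phi)^{2-t}\,d\xi.\tag{3}$$

**Lemma 1.** Let $t\in[0,1]$, and let $\Theta$ be a nondegenerate compact interval in the interior of $\{0<Z<\infty\}$. Suppose that $\phi$ is not almost surely constant under any $p_\theta$, $\theta\in\Theta$. Then (3) is a regular family.

(Proof in Appendix, Section II.) The case $t=1$ gives exponential families. For $t<1$, the support may move with $\theta$.

## 4 What averages can distinguish

Let $V$ be the span of $1,\Phi_1,\dots,\Phi_m$. Write $\nu f=\int f\,d\nu$ for a finite signed measure $\nu$, and define

$$\|\nu\|_V=\sup\{|\nu f|:\ f\in V,\ \sup|f|\le1\}.$$

Only the bounded members of $V$ enter this seminorm. The next lemma shows that only they matter for robustness.

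**Lemma 2.** Let $\varepsilon\le1/2$. Call $P,P'$ *confusable* if, for some $Q,Q'$, the laws $(1-\varepsilon)P+\varepsilon Q$ and $(1-\varepsilon)P'+\varepsilon Q'$ give exactly the same average of $\Phi$. Then

$$\|P-P'\|_V\le\varepsilon\ \Longrightarrow\ P,P'\text{ are confusable}\ \Longrightarrow\ \|P-P'\|_V\le4\varepsilon.$$

(Proof in Appendix, Section III.) A confusable pair forces a bias of at least half the distance between its targets. Conversely, let $g$ return the target of any member of the model that is consistent with the observed averages. Its bias is at most the largest distance between targets of a confusable pair.

We now need many close pairs, for an arbitrary $V$. Let $\Omega$ be a finite set of labels and $J$ a compact interval. Consider probability measures

$$K_y^a=\sum_{j=0}^r\pi_j(y)N_j^a\qquad(a\in\Omega,\ y\in J),$$

where the $N_j^a$ are finite signed measures, $\pi_0=1$, and the $\pi_j$ are continuous. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in $\pi_1,\dots,\pi_r$, viewed as functions on $J$. For $\omega\in\Omega^d$, put $K_y^\omega=\bigotimes_iK_y^{\omega_i}$.

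**Theorem 1.** Let $y',y''\in J$, $b,\gamma>0$ and $e\in\{1,2\}$. Suppose that

1. the average $\bar K=|\Omega|^{-1}\sum_aK_y^a$ does not depend on $y$;
2. for each $y$, the measures $K_y^a$ dominate a common measure of mass $\gamma$;
3. $|F(y')-F(y'')|\le bk^e\max_J|F|$ for all $k\ge1$ and $F\in\mathcal P_k$.

Then, for every $\Phi$ of size $m$ and for $\omega$ uniform on $\Omega^d$,

$$\mathbb E_\omega\|K_{y'}^\omega-K_{y''}^\omega\|_V\le C_\gamma\,b\log^e(2md).$$

(Proof in Appendix, Section IV.) Moving all $d$ coordinates at once thus looks only logarithmically larger to $\Phi$ than moving one. Only the measures at $y'$ and $y''$ will have to belong to the model. The others supply the outliers.

## 5 The robustness of population minimizers

**The optimal bias.** The following is our main result. Its constants, including $\varepsilon_0>0$, depend only on the family in (a) and on $s$ in (c). They are absolute in (b).

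**Theorem 2.** Let $d\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\kappa=1+\sqrt d/\log m$.

**(a)** Let the model consist of the products $P_\theta=p_{\theta_1}\otimes\dots\otimes p_{\theta_d}$, $\theta\in\Theta^d$, of a regular family. For the target $\theta$ in Euclidean norm,
$$\beta_m\asymp\varepsilon\kappa.$$

**(b)** Let the model consist of all laws on $\mathbb R^d$ with covariance at most $I$ and mean of norm at most $\sqrt d$. For the mean in Euclidean norm,
$$\beta_m\asymp\varepsilon\kappa+\sqrt{\varepsilon\kappa}.$$

**(c)** Let the model consist of all product laws on $\{1,\dots,s\}^d$, with $s\ge2$. For the law itself in total variation,
$$\beta_m\asymp\min\{1,\varepsilon\kappa^2\}.$$

The lower bounds hold for every $m\ge d$, and the upper bounds for every $m\ge Cd^4$.

(Proof in Appendix, Sections V and VI.) The same proofs show that the optimal rates for unrestricted estimators are those with $\kappa=1$. Comparing the two gives a common threshold.

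**Corollary 1.** Fix a sufficiently large constant $K$, and let $\varepsilon$ be small enough in terms of $K$. In each of the three models, the least size of a closed form whose bias is within a factor $K$ of the unrestricted optimum is $\exp(\Theta(\sqrt d))$ as $d\to\infty$.

**Tempered centroids are nearly optimal.** Theorem 2 also justifies the construction of Amid et al. (2022).

**Lemma 3.** For every $t\in[0,1)$, $d\ge1$ and $0<\varepsilon\le1/2$, there is a TEM whose right population minimizer (2) has bias at most
$$C_t\Big(\varepsilon\sqrt d+\sqrt{\varepsilon\sqrt d}\Big)$$
in model (b).

(Proof in Appendix, Section VII.) For $\varepsilon\le\varepsilon_0$, no closed form of polynomial size improves on this one, which has size $d+1$, by more than a factor $O_t(\log d)$.

**The range of the center.** Model (b) assumes a rough location for the cluster. Some such assumption is unavoidable.

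**Theorem 3.** In model (b), allow the mean to have norm up to $R$. For $0<\varepsilon<1/4$,

$$\frac R2\Big(\frac\varepsilon5\Big)^{m/d}\le\beta_m\le\sqrt d\Big(2R(4\varepsilon)^{\lfloor m/(2d)\rfloor}+8\sqrt\varepsilon\Big),$$

where the upper bound assumes $m\ge2d$. Moreover, if a closed form $T$ is translation equivariant, then $\sup_Q|T((1-\varepsilon)P+\varepsilon Q)|=\infty$ for every finitely supported $P$ and every $\varepsilon>0$.

(Proof in Appendix, Section VIII.) The dependence of the weights in (2) on a choice of origin is therefore necessary.

## 6 Discussion

The lower bounds concern every method that reads a population through one fixed list of averages. This includes moment estimators with fixed features, linear sketches of a distribution, networks with a single mean-pooling layer, and one round of secure averaging. The two contaminated populations give identical averages, so greater precision or a better decoder cannot help.

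The bounds are stated for populations, and they let the contamination depend on $\Phi$. They do not apply to secret random statistics. Nor do they apply to a whole run of an iterative filter, or of Lloyd's algorithm, because these change their statistics along the way.

The constructions for Theorem 2 determine how many statistics are needed. We do not claim that their decoders are efficient. Two questions remain open: the exact logarithmic gain when $m$ is close to $d$, and the joint dependence on $R$ and $\kappa$ in model (b).

## 7 Conclusion

Going above exponential families makes closed-form centroids about as robust as closed forms of polynomial size can be. The remaining gap to the best estimators is measured by $1+\sqrt d/\log m$. It cannot be closed by a different divergence with polynomially many sufficient statistics.

---

# Appendix

Auxiliary lemmas are labelled by letters. The constants $c,C$ may change from line to line.

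**Contents.** I. Cheatsheet. II. Proof of Lemma 1. III. Proof of Lemma 2. IV. Proof of Theorem 1. V–VI. Proof of Theorem 2. VII. Proof of Lemma 3. VIII. Proof of Theorem 3.

## I Cheatsheet of standard facts

**Polynomials** (Borwein and Erdélyi, 1995). Let $\Pi$ have degree at most $k$, with $|\Pi|\le1$ on $[-a,a]$. On that interval, $|\Pi'|\le k^2/a$ (Markov) and $|\Pi'(y)|\le k/\sqrt{a^2-y^2}$ (Bernstein).

**Auerbach bases.** A finite-dimensional normed space has a basis of unit vectors in which every vector of norm at most one has all coefficients in $[-1,1]$.

**Random projection.** Let $M(a,x)=\langle A(a),B(x)\rangle$ be defined on a finite product set with $N$ pairs, where $A,B$ take values in a real Hilbert space and $\|A(a)\|\|B(x)\|\le\Gamma$. Let $0<\delta\le\Gamma$. By the Johnson–Lindenstrauss lemma, some linear map into dimension

$$C\Gamma^2\delta^{-2}\log(2N)\tag{4}$$

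preserves all these inner products to within $\delta$. The coordinates of the image of $B(x)$ then span a space containing a uniform $\delta$-approximation of every $M(a,\cdot)$.

## II Proof of Lemma 1

Put $e_\theta=\exp_t(\theta\phi)^{(2-t)/2}$. It is nonnegative and convex in $\theta$, because $(2-t)/(2-2t)\ge1$ when $t<1$. Let $[a,b]$ lie in the interior of $\{0<Z<\infty\}$. On any compact subinterval of $(a,b)$, convexity gives

$$e_\theta\le e_a+e_b,\qquad|e_\theta-e_{\theta'}|\le C|\theta-\theta'|(e_a+e_b).\tag{5}$$

There, $\sqrt{Z(\theta)}=\|e_\theta\|_2$ is Lipschitz and bounded below. Dividing by it yields the two pointwise bounds of (R2), with $q_1=p_a$ and $q_2=p_b$.

Taking $(a,b)\supset\Theta$ and integrating proves the first inequality of (R1). Now take a short interval $[a,b]\subset\Theta$ with midpoint $\theta_0$. The overlap in (R2) is positive by $L^1$-continuity, so (R2) holds.

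Let $z=(2/\pi)\arctan\phi$. The function $e_\theta^2$ is continuously differentiable in $\theta$. Its derivative is $e_\theta^2S_\theta$ where $e_\theta>0$, and zero elsewhere, with

$$S_\theta=\frac{(2-t)\phi}{1+(1-t)\theta\phi}.$$

By (5) and dominated convergence, $\mathbb E_\theta z$ has the continuous derivative $\operatorname{Cov}_\theta(z,S_\theta)$. On the support of $p_\theta$, both $z$ and $S_\theta$ are strictly increasing functions of the nonconstant variable $\phi$. The covariance is thus positive, and is bounded below on $\Theta$. This completes (R1). ∎

## III Proof of Lemma 2

If $P,P'$ are confusable, then $(1-\varepsilon)(P-P')f=\varepsilon(Q'-Q)f$ for all $f\in V$. Hence $\|P-P'\|_V\le2\varepsilon/(1-\varepsilon)\le4\varepsilon$.

Now suppose that $\|P-P'\|_V\le\varepsilon$. Let $H$ be the convex hull of the range of $\Phi$, which is the set of averages of $\Phi$ under finitely supported laws. We must show that

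$$y=\frac{1-\varepsilon}\varepsilon(\mathbb E_P\Phi-\mathbb E_{P'}\Phi)\in H-H.$$

If $a\perp H-H$, then $a^\top\Phi$ is constant and $a^\top y=0$. So $y$ lies in the span of $H-H$. If $y\notin H-H$, separation within that span gives a nonconstant $f=a^\top\Phi$ with

$$a^\top y\ge\sup f-\inf f>0.$$

In particular, $f$ is bounded. Subtracting its midrange and using the hypothesis gives $a^\top y\le(1-\varepsilon)(\sup f-\inf f)/2$, a contradiction. ∎

## IV Proof of Theorem 1

**Step 1: one function.** Fix $f$ with $|f|\le1$. Let $f=\sum_{S\subseteq[d]}f_S$ be its Hoeffding decomposition under $\bar K^{\otimes d}$. Thus $f_S$ depends on the coordinates in $S$, has mean zero in each of them, and $\sum_S\|f_S\|_2^2\le1$. By hypothesis 1, this decomposition does not depend on $y$.

Define $A_y:L^2(\bar K)\to L^2(\Omega)$ by $(A_yh)(a)=K_y^ah$. It preserves constants and means. By hypothesis 2, we can write $K_y^a=\gamma\nu+(1-\gamma)R^a$ with probability measures $\nu,R^a$. If $\bar Kh=0$, then

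$$\|A_yh\|_2^2=(1-\gamma)^2\operatorname{Var}_a(R^ah)\le(1-\gamma)^2\,\mathbb E_aR^a(h^2)\le(1-\gamma)\|h\|_2^2.$$

Tensorising, the functions $\omega\mapsto K_y^\omega f_S$ are orthogonal, with squared norms at most $(1-\gamma)^{|S|}\|f_S\|_2^2$. Therefore, for each $y$ and $k$,

$$\mathbb E_\omega\Big|\sum_{|S|>k}K_y^\omega f_S\Big|\le(1-\gamma)^{k/2}.\tag{6}$$

For each $\omega$, the sum over $|S|\le k$ belongs to $\mathcal P_k$ as a function of $y$.

**Step 2: reducing the degree.** By hypothesis 3, Hahn–Banach and Riesz representation, there are signed measures $\lambda_k$ on $J$, of total variation at most $bk^e$, such that

$$F(y')-F(y'')=\int F\,d\lambda_k\qquad(F\in\mathcal P_k).$$

Since $y\mapsto K_y^\omega f$ always belongs to $\mathcal P_d$, for $k\le d$ we have

$$K_{y'}^\omega-K_{y''}^\omega=\int K_y^\omega\,d\lambda_k(y)+\zeta^\omega,\qquad\zeta^\omega=\int K_y^\omega\,d(\lambda_d-\lambda_k)(y).$$

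The first term has seminorm at most $bk^e$. The measure $\lambda_d-\lambda_k$ annihilates $\mathcal P_k$, so (6) gives

$$\mathbb E_\omega|\zeta^\omega f|\le2bd^2(1-\gamma)^{k/2}.$$

**Step 3: all functions in $V$.** The bounded members of $V$, with the supremum norm, have an Auerbach basis $(f_j)$ of size at most $m+1$. Hence $\|\zeta^\omega\|_V\le\sum_j|\zeta^\omega f_j|$, and

$$\mathbb E_\omega\|K_{y'}^\omega-K_{y''}^\omega\|_V\le bk^e+2b(m+1)d^2(1-\gamma)^{k/2}.$$

Take $k=\lceil C_\gamma\log(2md)\rceil$. If this exceeds $d$, take $k=d$ instead, for which $\zeta^\omega=0$. ∎

## V Proof of Theorem 2: lower bounds

**Lemma A.** For a regular family, there is $\eta_0\in(0,1]$ with the following property. For every $0<\eta\le\eta_0$ and every $\Phi$ of size $m$, some $\theta,\theta'\in\Theta^d$ satisfy

$$|\theta-\theta'|\ge\eta\sqrt d,\qquad\|P_\theta-P_{\theta'}\|_V\le C\eta\log(2md).$$

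Each factor of $P_\theta$ and $P_{\theta'}$ is one of $p_{\theta_0\pm\eta},q_1,q_2$.

*Proof.* Write $p_\pm=p_{\theta_0\pm\eta}$. Let $u$ and $v$ be the normalisations in $L^2$ of $\sqrt{p_+}+\sqrt{p_-}$ and $\sqrt{p_+}-\sqrt{p_-}$. They are orthonormal, and

$$\sqrt{p_\pm}=u\cos\alpha\pm v\sin\alpha,\qquad2\sin\alpha=\|\sqrt{p_+}-\sqrt{p_-}\|_2.$$

By (R1) and $\|p_+-p_-\|_1\le2\|\sqrt{p_+}-\sqrt{p_-}\|_2$, we have $\alpha\asymp\eta$. Then (R2) gives $u^2+v^2\le C(q_1+q_2)$, uniformly in $\eta$.

The function $w=v^2-u^2$ has integral zero. Put

$$w_1=\frac{wq_1}{q_1+q_2}-a\min(q_1,q_2),\qquad w_2=w-w_1,$$

with $a$ chosen so that $\int w_1=0$. Since $|a|\le2/\int\min(q_1,q_2)$, we get $\int w_l=0$ and $|w_l|\le Cq_l$ for $l=1,2$.

On the labels $\Omega=\{+,-,1,2\}$, for $|y|\le y_0$, define the densities

$$K_y^\pm=(u\cos y\pm v\sin y)^2,\qquad K_y^l=q_l-2(\sin^2y-\sin^2\alpha)\,w_l.\tag{7}$$

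Here $y_0\le1$ is a small constant, and $\eta_0$ is small enough that $\alpha\le y_0/2$. All four are then probability densities, and they are affine in $(\cos2y,\sin2y)$. We check the hypotheses of Theorem 1 with $y'=\alpha$ and $y''=-\alpha$.

1. We have $K_y^++K_y^-=2u^2+2w\sin^2y$. The decoys $K_y^1,K_y^2$ cancel this dependence on $y$.
2. The four densities are within $C(y_0+\eta_0)$, in $L^1$, of $p_{\theta_0},p_{\theta_0},q_1,q_2$. For small $y_0$ and $\eta_0$, (R2) bounds their overlap below by a constant.
3. A function $F\in\mathcal P_k$ is a trigonometric polynomial of degree at most $k$ in $2y$. Hence $F(y)-F(-y)=\cos y\cdot\Pi(\sin y)$ for an odd polynomial $\Pi$ of degree less than $2k$. We have $|\Pi|\le4\max_J|F|$ on $[-\sin y_0,\sin y_0]$. Bernstein's inequality and $\Pi(0)=0$ give $|F(\alpha)-F(-\alpha)|\le C\alpha k\max_J|F|$.

Thus $\mathbb E_\omega\|K_\alpha^\omega-K_{-\alpha}^\omega\|_V\le C\eta\log(2md)$. With probability at least $2/3$, the seminorm is at most three times this bound. With probability at least $1/2$, at least $d/2$ labels are $+$ or $-$. Choose $\omega$ satisfying both conditions.

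At $y=\alpha$, the densities (7) are $p_+,p_-,q_1,q_2$. At $y=-\alpha$, they are $p_-,p_+,q_1,q_2$. Both products therefore belong to the model, and their parameters differ by $2\eta$ in at least $d/2$ coordinates. ∎

Below, $m\ge d\ge2$, so $\log(2md)\le3\log m$.

**Model (a).** Take $\eta=c\varepsilon/\log m$ in Lemma A. Lemma 2 gives $\beta_m\ge c\varepsilon\sqrt d/\log m$. Changing a single coordinate of $\theta$ by $c\varepsilon$ changes $P_\theta$ by at most $\varepsilon$ in $L^1$, which gives $\beta_m\ge c\varepsilon$. Hence $\beta_m\ge c\varepsilon\kappa$.

**Model (b).** Consider $p_\theta(\pm1)=(1\pm\theta)/2$, for $|\theta|\le1/2$. This family is regular, with $\theta_0=0$ and $q_1=q_2=p_0$. Its products belong to model (b) and have mean $\theta$, so $\beta_m\ge c\varepsilon\kappa$.

For $w\in(0,1]$, let $H_\theta$ be the law that equals $X/\sqrt{2w}$ with probability $w$, where $X\sim P_\theta$, and equals zero otherwise. Apply Lemma A to $x\mapsto\Phi(x/\sqrt{2w})$, with $\eta=\eta_0/\sqrt d$.

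The resulting parameters have norm at most one. The second moment matrix of $H_\theta$ is therefore at most $(I+\theta\theta^\top)/2\preceq I$, and likewise for $H_{\theta'}$. Both laws belong to the model, their means are at least $c\sqrt w$ apart, and

$$\|H_\theta-H_{\theta'}\|_V\le w\min\{2,\ C\log m/\sqrt d\}\le Cw/\kappa.$$

Choosing $w=\min\{1,c\varepsilon\kappa\}$ gives $\beta_m\ge c\min\{1,\sqrt{\varepsilon\kappa}\}$. Together with $\beta_m\ge c\varepsilon\kappa$, this proves the claim.

**Model (c).** Use two letters of the alphabet, and take

$$K_y^1=\operatorname{Bernoulli}(y),\qquad K_y^2=\operatorname{Bernoulli}(1/2-y),\qquad0\le y\le1/2.$$

Their average is constant and their overlap is at least $1/2$. By Markov's polynomial inequality, Theorem 1 applies with $y'=\eta$, $y''=0$, $b=4\eta$ and $e=2$.

Let $\eta=c\varepsilon/\log^2m$. As in Lemma A, some $\omega$ has at least $d/2$ labels equal to $1$ and satisfies $\|K_\eta^\omega-K_0^\omega\|_V\le\varepsilon$. Under $K_0^\omega$, all those coordinates vanish. Hence

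$$\operatorname{TV}(K_\eta^\omega,K_0^\omega)\ge1-(1-\eta)^{d/2}\ge c\min\{1,\varepsilon d/\log^2m\}.$$

Changing one coordinate also gives $\beta_m\ge c\varepsilon$, and the claim follows.

**Unrestricted estimators.** Two laws at $L^1$ distance at most $\varepsilon$ have a common contamination when all $Q$ are allowed. The one-coordinate pairs above, and the pair $H_\theta,H_{\theta'}$ with $w=\varepsilon/2$, thus give the usual lower bounds $c\varepsilon$ and $c\sqrt\varepsilon$ for any estimator. ∎

## VI Proof of Theorem 2: upper bounds

By Lemma 2, it suffices to construct a space $V$ of bounded functions, of dimension at most $m$, such that $\|P-P'\|_V\le4\varepsilon$ forces the targets to be close. Under this assumption,

$$|(P-P')f|\le8\varepsilon\qquad\text{whenever }f\in V,\ |f|\le2.\tag{8}$$

### VI.1 Bounded functions that are locally linear

**Lemma B.** Let $m\ge d^4$ and $d\ge2$. There are a number $L\in[1,\sqrt d]$ with $\sqrt d/L\le C\kappa$, and a space $V$ of bounded Borel functions on the unit ball of $\mathbb R^d$ with $\dim V\le m$, such that the following holds. For every affine $u$ with $|u|\le L$ on the ball, some $f\in V$ satisfies

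$$|f|\le2,\qquad|f-u|\le u^2.$$

*Proof.* Put $L=\max\{1,\min\{\sqrt d,c\log m\}\}$ for a small absolute $c$. If $L=1$, take the affine functions and $f=u$. Otherwise, write

$$\sin u=u-u^2h(u),\qquad h(u)=\int_0^1(1-y)\sin(uy)\,dy.$$

The entire function $h$ and all its derivatives are bounded by $1/2$ on $\mathbb R$.

Write $u(x)=\langle a,\tilde x\rangle$, where $\tilde x=(1,x)$ and $|a|\le L$. Taylor expansion gives $h(u(x))=\langle A(a),B(x)\rangle$, with

$$A(a)=\bigoplus_{k\ge0}h^{(k)}(0)\frac{(a/\sqrt L)^{\otimes k}}{\sqrt{k!}},\qquad B(x)=\bigoplus_{k\ge0}\frac{(\sqrt L\,\tilde x)^{\otimes k}}{\sqrt{k!}}.$$

Here $\|A(a)\|^2\le e^L$ and $\|B(x)\|^2\le e^{2L}$.

Let $\delta=1/(2L^2)$. Round $a$ and $x$ to nets of mesh $\delta/(8L)$ in their respective balls. This changes $h(u(x))$ by at most $\delta/2$, and the logarithm of the number of pairs is at most $Cd\log(2L)$. By (4), one space $W$ of dimension at most $de^{CL}$ contains a uniform $\delta$-approximation $\tilde h$ of every $h\circ u$.

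Let $V$ be spanned by the affine functions and by the products of members of $W$ with polynomials of degree at most two. Then $\dim V\le d^3e^{CL}\le m$ for small $c$. The function $f=u-u^2\tilde h$ lies in $V$ and satisfies $|f-\sin u|\le L^2\delta=1/2$. Since $|\tilde h|\le1$, it also satisfies $|f-u|\le u^2$. ∎

### VI.2 Model (a)

Let $Y=(z(x_1),\dots,z(x_d))$, and use the functions of Lemma B evaluated at $Y/\sqrt d$. Suppose that $P_\theta\ne P_{\theta'}$ satisfy (8). Write

$$\mathbb E_{\theta'}Y-\mathbb E_\theta Y=\Delta v,\qquad|v|=1.$$

By (R1), $|\theta-\theta'|\le C\Delta$. Squared Hellinger distance is subadditive over products, so

$$\|\sqrt{P_\theta}-\sqrt{P_{\theta'}}\|_2\le C\min\{1,\Delta\}.$$

For a small constant $c_1$, put

$$u=\tau\langle v,Y-\mathbb E_\theta Y\rangle,\qquad\tau=\min\Big\{\frac L{2\sqrt d},\ \frac{c_1}{1+\Delta}\Big\}.$$

Then $|u|\le L$ for $|Y|\le\sqrt d$. Let $f$ be given by Lemma B.

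The coordinates of $Y$ are independent and bounded, so $\mathbb Eu^4\le C\tau^4(1+\Delta)^4$ under both laws. Cauchy–Schwarz gives

$$\begin{aligned}|(P_{\theta'}-P_\theta)(f-u)|&\le\|\sqrt{P_{\theta'}}-\sqrt{P_\theta}\|_2\ \|u^2(\sqrt{P_{\theta'}}+\sqrt{P_\theta})\|_2\\&\le C\min\{1,\Delta\}\tau^2(1+\Delta)^2\le2Cc_1\tau\Delta.\end{aligned}$$

Choose $c_1$ so that this is at most $\tau\Delta/2$. Since $(P_{\theta'}-P_\theta)u=\tau\Delta$, (8) gives $\tau\Delta\le16\varepsilon$.

If $\tau=L/(2\sqrt d)$, then $\Delta\le C\varepsilon\kappa$. Otherwise $c_1\Delta/(1+\Delta)\le16\varepsilon$, so $\Delta\le C\varepsilon$ when $\varepsilon_0$ is small. In both cases $|\theta-\theta'|\le C\varepsilon\kappa$. ∎

### VI.3 Model (b)

Let $\rho=\sqrt d\max\{12,(\varepsilon\kappa)^{-1/2}\}$. Use the functions of Lemma B evaluated at $x/\rho$, extended by zero for $|x|>\rho$. Every law in the model gives this exterior region probability at most $2d/\rho^2$.

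Suppose that $P,P'$ satisfy (8), with means $\mu$ and $\mu+\Delta v$, where $|v|=1$ and $\Delta>0$. Put

$$u=\tau\langle v,x-\mu\rangle,\qquad\tau=\min\Big\{\frac L{2\rho},\ \frac1{8\Delta}\Big\},$$

and take the corresponding $f$. Under either law, $\mathbb Eu^2\le\tau^2(1+\Delta^2)$. Using Lemma B inside the ball and Cauchy–Schwarz outside it,

$$\mathbb E|f-u|\le\tau^2(1+\Delta^2)+\tau(1+\Delta)\sqrt{2d}/\rho.$$

Combine this with (8) and $(P'-P)u=\tau\Delta$, and divide by $\tau$:

$$\begin{aligned}\Delta&\le\frac{8\varepsilon}\tau+2\tau(1+\Delta^2)+\frac{3\sqrt d}\rho(1+\Delta)\\&\le\frac{16\varepsilon\rho}L+\frac{4\sqrt d}\rho+\Big(64\varepsilon+\frac12\Big)\Delta.\end{aligned}$$

For $\varepsilon\le1/256$, the last term is at most $3\Delta/4$. Our choice of $\rho$ then gives $\Delta\le C(\varepsilon\kappa+\sqrt{\varepsilon\kappa})$. ∎

### VI.4 Model (c)

Here the probabilities of letters may lie at many unknown scales, so we need a different bounded function.

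**Lemma C.** Let $k=\lceil\sqrt n\rceil$ and $c_0=2k/\sqrt n\in[2,4]$. There is a function $F:[-1,1]^n\to[-1,1]$ with

$$\Big|F(a)-c_0\sum_ja_j\Big|\le C\Big[\Big(\sum_ja_j\Big)^2+\sum_ja_j^2\Big].\tag{9}$$

Moreover, for each $\delta\in(0,1)$, some space of functions on $[s]^n$, of dimension at most $\exp(C_{s,\delta}\sqrt n)$, contains a uniform $\delta$-approximation of $x\mapsto F(a_1(x_1),\dots,a_n(x_n))$ for all maps $a_j:[s]\to[-1,1]$.

*Proof.* Give $\mathbb C^n$ the inner product $\langle p,q\rangle=n^{-1}\sum_j\bar p_jq_j$, so that the all-ones vector $\mathbf 1$ has norm one. Let $y=\sqrt n\,a$. Following Kothari and O'Donnell (2023), consider the unitary operators

$$\mathsf D=\operatorname{diag}\Big(\frac{1+iy_j}{1-iy_j}\Big),\qquad\mathsf Rq=2\langle\mathbf 1,q\rangle\mathbf 1-q,\qquad\mathsf U=\mathsf R\mathsf D.$$

Define $F(a)=\operatorname{Im}\langle\mathbf 1,\mathsf U^k\mathbf 1\rangle$.

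Write $S=\sum_ja_j$ and $\sigma^2=\sum_ja_j^2=\|y\|^2$. The vector $w=\mathbf 1-iy$ satisfies $\mathsf Uw=w+2i(S/\sqrt n)\mathbf 1$. Hence $\|\mathsf U^l\mathbf 1-\mathbf 1\|\le4|S|+2\sigma$ for $|l|\le k$. Using $\mathbf 1=w+iy$, we obtain

$$\begin{aligned}\langle\mathbf 1,(\mathsf U^k-I)\mathbf 1\rangle&=\frac{2iS}{\sqrt n}\sum_{l=0}^{k-1}\langle\mathbf 1,\mathsf U^l\mathbf 1\rangle+\langle(\mathsf U^{-k}-I)\mathbf 1,iy\rangle\\&=ic_0S+O(S^2+\sigma^2).\end{aligned}$$

This proves (9).

Now substitute $a_j(x_j)$ for $a_j$, and expand each $\mathsf R$ into its two terms. Then $\langle\mathbf 1,\mathsf U^k\mathbf 1\rangle$ becomes a linear combination, with absolute coefficients summing to at most $3^k$, of products of at most $k$ factors $\langle\mathbf 1,\mathsf D^l\mathbf 1\rangle$.

Each factor equals $n^{-1}\sum_jg_j(x_j)$ for some functions with $|g_j|=1$. It is thus the inner product of two vectors in $\mathbb C^{ns}$: one of norm $\sqrt s$, determined by the maps $a_j$, and the normalised one-hot encoding of $x$. Tensor products and direct sums give a real factorisation of $F$ with $\Gamma\le(3\sqrt s)^k$.

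Finally, $F$ is $Cn$-Lipschitz in the supremum norm. Round the $ns$ values of the maps $a_j$ to a grid of mesh $c\delta/n$, and apply (4). ∎

**Lemma D.** There is a space $V_n$ of functions on $[s]^n$, of dimension at most $\exp(C_s\sqrt n)$, such that $\|P-P'\|_{V_n}\ge c\operatorname{TV}(P,P')$ for all product laws $P,P'$.

*Proof.* Assume $P\ne P'$. Let $M_j=(P_j+P_j')/2$ and $r_j=(P_j-P_j')/(P_j+P_j')$, with $0/0=0$. Then $|r_j|\le1$ and $M_jr_j=0$. The products

$$P^y=\bigotimes_j(1+yr_j)M_j,\qquad-1\le y\le1,$$

interpolate between $P'$ and $P$. Write $\mathbb E_y$ for expectation under $P^y$, and put

$$N(\tau)=\sum_jM_j\min\{r_j^2/\tau^2,\ |r_j|/\tau\}.$$

If $N(1/2)\le3$, choose $\tau\le1/2$ with $N(\tau)=3$, by continuity. Otherwise take $\tau=1/2$. Each summand is then at most $2$, so we can retain a subset of coordinates whose summands total between $1$ and $3$. In this second case, the calculation below concerns the marginals on that subset. In both cases $1\le N(\tau)\le3$.

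Let $a_j$ be $r_j/\tau$ clipped to $[-1,1]$, and let $a_j=0$ on discarded coordinates. Put $S=\sum_ja_j$ and $W=1+S^2+\sum_ja_j^2$. Then

$$(P-P')S=2\sum_jM_j(r_ja_j)=2\tau N(\tau)\ge2\tau.\tag{10}$$

Since $M_jr_j=0$, we have $\sum_j|M_ja_j|\le N(\tau)$. It follows that $\sum_j|\mathbb E_ya_j|\le5$. Also $\sum_j\mathbb E_ya_j^2\le2N(\tau)\le6$. Independence and $|a_j|\le1$ now give

$$\mathbb E_yW^2\le C,\qquad\mathbb E_y[W\mid x_j]\le C.\tag{11}$$

For $|y|<1$, the score of $P^y$ is $\sum_j\xi_j$, where the variables $\xi_j=r_j/(1+yr_j)$ are independent and centered. Split $\xi_j=\xi_j'+\xi_j''$ according to whether $|r_j|\le\tau$ or $|r_j|>\tau$. Then

$$\sum_j\mathbb E_y(\xi_j')^2\le6\tau^2,\qquad\sum_j\mathbb E_y|\xi_j''|\le3\tau.$$

As $\mathbb E_y\xi_j'=-\mathbb E_y\xi_j''$, the sum $\sum_j\xi_j'$ has $L^2$ norm at most $4\tau$. Apply Cauchy–Schwarz to that sum, and the conditional bound in (11) to each $\xi_j''$. This yields

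$$\int W\,d|P-P'|\le\int_{-1}^1\mathbb E_y\Big[W\Big|\sum_j\xi_j\Big|\Big]dy\le C\tau.\tag{12}$$

For the original laws, $\operatorname{TV}(P,P')\le C\tau$. This follows from (12) in the first case, and from $\tau=1/2$ in the second.

Let $f(x)=F(\lambda a_1(x_1),\dots,\lambda a_n(x_n))$, with $\lambda>0$ a small absolute constant. By (9), (10) and (12),

$$(P-P')f\ge4\lambda\tau-C\lambda^2\tau\ge2\lambda\tau.$$

Replacing $f$ by a uniform $\delta$-approximation changes the left side by at most $2\delta\operatorname{TV}(P,P')\le C\delta\tau$. Take $V_n$ from Lemma C, with $\delta$ a small absolute constant. It contains a function bounded by $2$ whose averages differ by at least $\lambda\tau\ge c\operatorname{TV}(P,P')$. ∎

To finish model (c), let $n=\max\{1,\min\{d,\lfloor c_s\log^2m\rfloor\}\}$. Split the coordinates into $\lceil d/n\rceil$ blocks of size at most $n$, and use Lemma D on each block. The total dimension is at most $d\exp(C_s\sqrt n)\le m$, provided $c_s$ is small and $m\ge Cd^4$.

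If $\|P-P'\|_V\le4\varepsilon$, the marginals on each block are within $C\varepsilon$ in total variation. Total variation is subadditive over products, so

$$\operatorname{TV}(P,P')\le C\varepsilon\lceil d/n\rceil\le C\varepsilon\kappa^2.$$

It is also at most one. ∎

## VII Proof of Lemma 3

Take the identity as sufficient statistic, and the base measure $N(0,((1-t)\rho)^{-2}I)$. The cumulant of a TEM satisfies $\exp_t(G_t(x))^{2-t}=\int\exp_t(x^\top\phi)^{2-t}d\xi$ (Amid et al., 2022). Therefore

$$D(x)=\big\|(1+\langle x,Z\rangle/\rho)_+\big\|_{L^p},\qquad p=\frac{2-t}{1-t},\quad Z\sim N(0,I).$$

Comparison with the $L^1$ norm and Minkowski's inequality give

$$\max\{1,c|x|/\rho\}\le D(x)\le1+C_t|x|/\rho.$$

Put $w=1/D$. Let $P$ belong to model (b), with mean $\mu$. Since $\mathbb E_P|x|^2\le2d$, we have $\|1-w\|_{L^2(P)}\le C_t\sqrt d/\rho$. If $\rho\ge C_t'\sqrt d$ for a large $C_t'$, then $Pw\ge1/2$. The denominator of (2) after contamination is then at least $1/4$.

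The covariance bound and Cauchy–Schwarz give

$$|\mathbb E_P[(x-\mu)w]|=|\mathbb E_P[(x-\mu)(w-1)]|\le C_t\sqrt d/\rho.$$

Also $|x-\mu|w(x)\le C\rho$ for every $x$. The bias is therefore at most $C_t(\varepsilon\rho+\sqrt d/\rho)$. Take $\rho=C_t'\sqrt d\max\{1,(\varepsilon\sqrt d)^{-1/2}\}$. ∎

## VIII Proof of Theorem 3

**Lower bound.** We use a volume argument in the manner of Danzer and Grünbaum (1962). Let $P_1,\dots,P_N$ be pairwise non-confusable. The functionals $P_j-P_1$, on the bounded members of $V$, vanish on constants. They thus lie in a ball of radius $2$ in a normed space of dimension at most $m$. By Lemma 2, they are more than $\varepsilon$ apart. Comparing volumes,

$$N\le(1+4/\varepsilon)^m\le(5/\varepsilon)^m.\tag{13}$$

Suppose that a closed form has bias at most $\beta$, where $\beta>0$. Point masses more than $2\beta$ apart in the ball of radius $R$ are then non-confusable. A maximal such set covers the ball with balls of radius $2\beta$, so it has at least $(R/(2\beta))^d$ points. Now (13) gives the lower bound.

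Suppose next that $T$ is translation equivariant and bounded over the contaminations of $P$. We may assume $\varepsilon\le1/2$. Sufficiently distant translates of $P$ are then non-confusable. There are infinitely many of them, contradicting (13).

**Upper bound.** Let $k=\lfloor m/(2d)\rfloor$ and $s_j=\max\{R(4\varepsilon)^j,\varepsilon^{-1/2}\}$. Use the real and imaginary parts of $\exp(ix_l/s_j)$, for $1\le l\le d$ and $0\le j<k$.

Fix a coordinate, and let $\mu,\mu'$ be its means under two confusable laws. Its variance is at most one, so $|\mathbb Ee^{ix_l/s_j}-e^{i\mu/s_j}|\le1/(2s_j^2)$, and likewise for $\mu'$. Confusability then gives

$$|e^{i\mu/s_j}-e^{i\mu'/s_j}|\le4\varepsilon+s_j^{-2}\le5\varepsilon.$$

Whenever $|\mu-\mu'|\le2s_j$, this implies $|\mu-\mu'|\le8\varepsilon s_j\le2s_{j+1}$. Initially $|\mu-\mu'|\le2R\le2s_0$. By induction,

$$|\mu-\mu'|\le8\varepsilon s_{k-1}\le2R(4\varepsilon)^k+8\sqrt\varepsilon.$$

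Summing the squares over the $d$ coordinates completes the proof. ∎
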